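# SELF-DISTILLATION FROM VERIFIED SUCCESSES CAN FOLLOW ANY DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Token-level self-distillation is meant to supply update directions that response-level weighting misses. We determine what these directions can do over a whole training run. Our starting point is Cross-Batch Self-Distillation (CBSD), which fits a carrier to an actor's verified successes and distills it back into the actor. For linear softmax policies, we prove that its expected dynamics never fall below the initial success rate and approach stationarity, provided the carrier is slow enough for the task. No choice of learning rates is slow enough for all tasks. Given any rates and any task, an arbitrarily small fraction of additional, correctly verified prompts can make the actor follow any vector field for any prescribed time, or perform gradient *descent* on its success rate indefinitely. A near-ideal carrier does not help, because of a general dichotomy: a smooth credit rule of polynomial growth either is the gradient of a bounded objective or can be steered along every vector field with no time limit. Among local value-based rules, only pass-rate multiples of the advantage are of the first kind. Replacing distillation with parameter averaging restores the guarantee at all learning rates.

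## 1 INTRODUCTION

Reinforcement learning with verifiable rewards (RLVR) trains a language model from binary judgments of its own responses. Group Relative Policy Optimization (GRPO) gives all tokens of a response one weight (Shao et al., 2024). Without length normalization, its expected update is the gradient of a function of the per-prompt pass rates (Davis & Recht, 2025). Self-distillation replaces this weight with token-level credit from a teacher (Hübotter et al., 2026). In Cross-Batch Self-Distillation (CBSD; Anonymous, 2027), the teacher is a second policy, the *carrier*. Verified successes are *written* into it by maximum likelihood, and the actor *reads* it by on-policy distillation (Agarwal et al., 2024).

Anonymous (2027) identify the credit given by an ideal carrier. They also show that, at a frozen actor, the read can leave the span of the response gradients and achieve a larger first-order gain. They leave open what happens when both policies move. There are good reasons to expect improvement. The carrier is fitted only to correct responses, and exact imitation of successes never lowers the success rate (Dayan & Hinton, 1997; Russo, 2026). As we show, every equilibrium of CBSD is also a stationary point of the success rate.

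Our central observation is that the write measures parameter changes on successful responses, while the read measures them on all responses. This mismatch multiplies the policy gradient by a nonsymmetric matrix. Tokens with no effect on the reward can determine that matrix, and can even reverse the direction of learning.

Giving the actor near-ideal credit does not remove the problem. That credit is not the gradient of any objective, and we show that any such defect suffices for arbitrary behavior. This holds however small the defect is, and even when the logits are linear in the parameters.

Our contributions are the following.

- We prove a global guarantee for CBSD on every linear softmax task, under a task-dependent bound on the ratio of learning rates (Theorem 1). We also give a read that needs no such bound (Proposition 3).
- We prove that at every ratio, CBSD can be made to follow any dynamics, including permanent unlearning (Theorem 2).
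- We prove a dichotomy for general credit rules (Theorem 4). We also show that the local rules on its safe side coincide in expectation with response-level weighting (Proposition 5).

## 2 PROBLEM FORMULATION

Responses have a fixed length $L\ge2$ over a finite vocabulary containing $0$ and $1$. A *task* consists of finitely many prompts $x$, with probabilities $\mu_x>0$ and binary verifiers $R_x$, together with a linear softmax policy $\pi_\theta$, $\theta\in\mathbb R^d$. The logit of token $a$ after prefix $h$ is $b(x,h,a)+\theta\cdot\psi(x,h,a)$. We collect the logits of prompt $x$ in a vector $z_x(\theta)$.

Within a prompt, $\nu(h)$ is the probability of reaching $h$. The probability of success is $V(h)$ after $h$, $Q(h,a)$ after $ha$, and $p$ overall. The success rate of the task is $J(\theta)=\sum_x\mu_xp_x(\theta)$. We write $\sigma$ for the logistic function.

**Learned carrier.** The carrier is $\pi_\phi$, with $\phi(0)=\theta(0)$. Put $\delta=\phi-\theta$. With actor and carrier learning rates $\alpha,\beta>0$, the expected dynamics of CBSD are

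$$
\begin{aligned}
\dot\theta&=\alpha\,\mathbb E_{\pi_\theta}\sum_{\ell}\log\frac{\pi_\phi(a_\ell\mid h_\ell)}{\pi_\theta(a_\ell\mid h_\ell)}\nabla\log\pi_\theta(a_\ell\mid h_\ell)=\alpha F(\theta)\delta,\\
\dot\phi&=\beta\,\mathbb E_{\pi_\theta}\big[R\,\nabla\log\pi_\phi(\tau)\big]=:\beta W(\theta,\phi).
\end{aligned}\tag{1}
$$

Here $\tau$ is the response and $F=\sum_{x,h}\mu_x\nu(h)\operatorname{Cov}_{\pi_\theta(\cdot\mid h)}(\psi)$. The first identity holds because the log-ratio is $\delta\cdot\psi$ plus a term independent of the token. Also, $W(\theta,\theta)=\nabla J(\theta)$.

CBSD's control variate has mean zero, and its pre-write read uses a carrier that has not seen the current batch. Thus (1) is the small-step limit of CBSD at any batch size. As in the original analysis, we omit regularization and optimizer transformations.

**Credit rules.** A *credit rule* assigns numbers $c(h,a)$ to each verifier $R$ and each full-support policy on a single prompt. If the implemented token weight is random, $c(h,a)$ is its conditional mean given $(h,a)$. It may therefore use later tokens and other responses in the group. We require $c$ to be smooth in the logits $z$ and bounded by a polynomial in $|z|$. The expected dynamics are

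$$
\dot\theta=\sum_x\mu_x(Dz_x)^\top g_{R_x}(z_x(\theta)),\qquad
g_R(z)=\sum_h\nu(h)\sum_ac(h,a)\nabla_z\pi(a\mid h).\tag{2}
$$

The rule is *conservative on $R$* if $g_R=\nabla U_R$ for some function $U_R$.

**Ideal carrier.** The success-conditioned policy $\pi^+$ gives credit $\log Q-\log V$, which is infinite at tokens that make success impossible. We therefore use the response-level mixture $(1-\eta)\pi+\eta\pi^+$, with $\eta\in(0,1)$ as close to one as desired. Its credit is

$$
c(h,a)=\log\!\Big(1+\frac{kQ(h,a)}p\Big)-\log\!\Big(1+\frac{kV(h)}p\Big),\qquad k=\frac{\eta}{1-\eta},\tag{3}
$$

and is taken to be zero if $R$ accepts nothing. It grows at most linearly in $|z|$.

## 3 METHOD

We test an update rule by asking how much control a small part of the training set can have over the rest.

**Small extensions.** For $\varepsilon\in(0,1/2)$, an *$\varepsilon$-extension* of a task multiplies the original prompt probabilities by $1-\varepsilon$ and adds finitely many prompts of total probability $\varepsilon$. It may also add parameters $y$, with a chosen initial value. The new logits are affine in $\xi=(\theta,y)$, and the original logits are unchanged. Training acts on all of $\xi$. We write $J_0(\theta)$ for the success rate on the original task. Ordinary policy gradient increases the overall success rate, so no $\varepsilon$-extension can make it lower $J_0$ by more than $2\varepsilon$.

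**Following a vector field.** A trajectory $\theta(t)$ *$\varepsilon$-follows* $v$ on a time interval if some $C^1$ curve $\vartheta$ satisfies

$$
\vartheta(0)=\theta(0),\qquad |\vartheta-\theta|\le\varepsilon,\qquad|\dot\vartheta-v(\vartheta)|\le\varepsilon
$$

throughout that interval. We fix any closed ball $\Theta$ with $\theta(0)$ in its interior, and let $t_\Theta$ be the first time $\theta$ reaches its boundary. If $v$ points strictly inward on the boundary and $\varepsilon$ is small, following $v$ on $[0,t_\Theta)$ implies $t_\Theta=\infty$.

**Steering a learned carrier.** Consider a token that does not affect the verifier, on a prompt with pass rate $q$. Its expected policy gradient is zero. It nevertheless couples actor and carrier, with weight $1$ in the read and weight $q$ in the write. We use such tokens to turn (1) into $\dot\xi\approx M\nabla J$. Their features are the eigenvectors of $M$, and the eigenvalues are $\alpha\beta/(\alpha+\beta q)$. With orthogonal features, this merely favors the directions used by hard prompts. With oblique features, it can rotate or reverse the gradient.

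**Steering a credit rule.** A nonconservative field does positive work around some small loop of policies. We make a few prompts traverse such loops many times as $\theta$ moves, so that they exert a large force despite their small probability. This requires nonlinear logits. We then compute those logits with auxiliary parameters, held in place by linear softmax prompts of vanishing total probability.

## 4 THEORETICAL ANALYSIS

We treat the learned carrier first and general credit rules second. All proofs are in Appendix A.

### 4.1 FROM A LEARNED CARRIER TO ARBITRARY DYNAMICS

**Theorem 1 (A slow carrier is safe).** *For every task there is $\rho_0>0$ with the following property. If $\beta/\alpha\le\rho_0$, then from every initialization the solution of (1) satisfies $J(\theta(t))\ge J(\theta(0))$ for all $t$, and $\nabla J(\theta(t))\to0$.*

The theorem assumes neither realizability nor a lower bound on $F$. It covers trajectories along which the policy becomes deterministic. The dependence of $\rho_0$ on the task, however, cannot be removed.

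**Theorem 2 (Every pair of learning rates admits arbitrary dynamics).** *Fix $\alpha,\beta>0$, a task, $\theta(0)$, $\Theta$ and $\varepsilon$.*

*(i) For every smooth vector field $v$ and every $T<\infty$, there is an $\varepsilon$-extension on which the CBSD actor $\varepsilon$-follows $v$ on $[0,\min(T,t_\Theta))$.*

*(ii) There is an $\varepsilon$-extension on which it $\varepsilon$-follows $-\nabla J_0$ on $[0,t_\Theta)$.*

*Both extensions add $d$ parameters. Every new prompt accepts exactly the responses whose first token is $1$.*

Here the actor and carrier have the same features, the verifier is correct, and there is no sampling noise. Every equilibrium is still a stationary point of the overall success rate. Part (ii) shows that training can nevertheless be drawn toward its minima.

Retention itself is not the cause. The same write is safe when the actor reads the carrier's parameters directly.

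**Proposition 3 (Parameter averaging).** *Replace the actor equation in (1) by $\dot\theta=\alpha(\phi-\theta)$. Then both conclusions of Theorem 1 hold on every task, for all $\alpha,\beta>0$.*

### 4.2 CREDIT BEYOND RESPONSE-LEVEL WEIGHTING

One might hope that a rule close to a gradient inherits an approximate guarantee. The next theorem shows that no such guarantee holds uniformly over tasks.

**Theorem 4 (Dichotomy for credit rules).** *Every credit rule falls into one of the following two cases.*

*(i) It is conservative on every verifier. Then its potentials are bounded. Let $\mathcal U_0=\sum_x\mu_xU_{R_x}(z_x)$ be the objective of the original task. There is a constant $C$, depending only on the rule, such that on every $\varepsilon$-extension of every task,*

$$
\mathcal U_0(\theta(t))\ge\mathcal U_0(\theta(0))-C\varepsilon\quad\text{for all }t,\qquad\int_0^\infty|\dot\theta|^2dt\le C.
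$$

*(ii) It is nonconservative on some verifier $R^\circ$. Then for every task, $\theta(0)$, $\Theta$, $\varepsilon$ and smooth vector field $v$, there is an $\varepsilon$-extension on which $\theta$ $\varepsilon$-follows $v$ on $[0,t_\Theta)$. Every new prompt uses the verifier $R^\circ$.*

Case (ii) requires only that the Jacobian of $g_{R^\circ}$ be asymmetric at one policy. If the new logits may be nonlinear in $\theta$, then $2d+1$ prompts and no new parameters make the expected update *equal* to $v$ on $\Theta$ (Lemma 8).

It remains to locate the rules of interest. Call a rule *local* if

$$c(h,\cdot)=f_{|h|}\big(\pi(\cdot\mid h),Q(h,\cdot),p\big)$$

for smooth functions $f_\ell$, and $c(h,\cdot)$ is constant whenever $Q(h,\cdot)$ is constant.

**Proposition 5 (Only response weighting is conservative).**

*(i) For every $\eta\in(0,1)$, the credit (3) is nonconservative on the verifier that requires the first two tokens to be $1$.*

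*(ii) Let $L\ge3$, and let $R$ require the last token to be $1$. A local rule is conservative on $R$ if and only if, on that verifier,*

$$c(h,a)=w(p)\,Q(h,a)+\text{a term independent of }a$$

*for some smooth function $w$.*

The rules in (ii) have expected update $w(p)\nabla p$, which is also that of the response-level weight $w(p)(R-p)$. A conservative local rule can thus change the variance of response weighting, but not its mean. Entropy-weighted advantages, discounted advantages and smooth nonaffine functions of $Q$ all fall under Theorem 4(ii). So does the sum of a conservative rule and any nonzero multiple of one of them.

**Corollary 6 (Permanent unlearning).** *Fix $\varepsilon>0$, and take either CBSD at any learning rates or any rule in Theorem 4(ii). There is a task with features of norm at most one on which the success rate starts above $1-\varepsilon$ and, after a finite time, stays below $\varepsilon$ forever. On the same task, ordinary policy gradient stays above $1-\varepsilon$.*

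## 5 RELATED WORK

**Learning from successes.** Exact imitation of successes is an expectation-maximization step (Dayan & Hinton, 1997). Its improvement and convergence properties are studied by Štrupl et al. (2022) and Russo (2026). Anonymous (2027) insert a carrier between the successes and the actor, and analyze it at a fixed actor. Theorems 1 and 2 concern the coupled system.

**Updates that are not gradients.** The closest precedent is Nota & Thomas (2020). They use mixed partial derivatives to show that the usual discounted update is not a gradient, and give an example in which it approaches the worst policy. Schwab (2026) exhibits a nonconservative length-normalized update. Nguyen et al. (2026) note that detached token weights need not have an objective, and Agrawal et al. (2026) show that local distillation credit can lead to suboptimal policies. Ardywibowo et al. (2026) characterize when distillation at a fixed student is a multiple of the policy gradient. Theorem 4 covers every nonconservative rule in our class and every vector field, and it confines the intervention to a vanishing fraction of any given task.

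**Universal dynamics and proof techniques.** Arbitrary dynamics are known to occur in competitive systems (Smale, 1976) and in replicator learning on matrix games (Andrade et al., 2021). Our fast, small loops follow Nash (1954), and computing through constraints follows the idea of Kempe's linkages (1876). The first two steps in the proof of Theorem 1 are variants of perceptron boundedness (Block & Levin, 1970) and of the bound on scaled projections (Stewart, 1989). Its energy function is modeled on that of the heavy-ball method (Polyak, 1964). We prove the versions we use.

## 6 LIMITATIONS AND CONCLUSION

**Limitations.** Our results concern expected continuous-time updates, without a KL penalty toward the initial policy and without an adaptive optimizer. The added prompts have much larger features than the original ones, so a discrete implementation needs very small steps. The negative results exclude guarantees that hold for all tasks. They do not say how often these failures occur on natural data, and they do not conflict with the reported empirical gains of CBSD.

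**Conclusion.** Distilling a carrier fitted to verified successes is safe on each task at some ratio of learning rates, and is arbitrarily steerable on some task at every ratio. For credit computed from the current policy, the boundary is whether the expected update has an objective. An improvement theorem for local credit that differs in expectation from response weighting must therefore restrict the tasks or the way parameters are shared.

## A PROOFS

Auxiliary notation is local to each subsection. For a compact set $\mathcal K$, we write $\mathcal K_1$ for its closed unit neighborhood. Constants in $O(\cdot)$ never depend on time.

### A.1 PROOFS OF THEOREM 1 AND PROPOSITION 3

Let $i$ range over tuples $(x,h,a,a')$, and put

$$u_i=\psi(x,h,a)-\psi(x,h,a'),\qquad w_i=\tfrac12\mu_x\nu(h)\pi_\theta(a\mid h)\pi_\theta(a'\mid h)>0.$$

We may assume that some $u_i\ne0$. The letter $C$ denotes constants depending only on the task. Writing each covariance as a sum over pairs gives

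$$F=\sum_iw_iu_iu_i^\top,\qquad\nabla J=\sum_iw_ic_iu_i,\qquad c_i=Q(h,a)-Q(h,a')\in[-1,1].$$

Let $\bar\psi_\theta(h)$ be the mean feature at $h$. Then $\nabla J-W=\sum_{x,h}\mu_x\nu(h)V(h)(\bar\psi_\phi-\bar\psi_\theta)$, and $\bar\psi_\phi-\bar\psi_\theta=\int_0^1\operatorname{Cov}_{\pi_{\theta+s\delta}}(\psi)\,\delta\,ds$. Hence

$$\nabla J-W=\sum_iw_ir_i(u_i\cdot\delta)u_i,\qquad0\le r_i\le e^{C|\delta|}.\tag{4}$$

At an equilibrium of (1), $F\delta=0$ forces every $u_i\cdot\delta=0$, so $\nabla J=W=0$. This proves the claim about equilibria made in the text.

**Step 1: the gap stays small.** Put $\rho=\beta/\alpha$. By (4),

$$\dot\delta=\sum_iw_i(\alpha+\beta r_i)(b_i-u_i\cdot\delta)u_i,\qquad b_i=\frac{\beta c_i}{\alpha+\beta r_i}\in[-\rho,\rho].$$

Let $S$ range over the finitely many subspaces spanned by subsets of $\{u_i\}$, including $\{0\}$. Write $P_S$ and $P_S^\perp$ for the orthogonal projections onto $S$ and its complement. Let $C_0=\max_i|u_i|$ and $c_0=\min\{|P_S^\perp u_i|:u_i\notin S\}>0$. Define

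$$a_0=0,\qquad a_{k+1}=a_k+\frac{(1+C_0\sqrt{a_k})^2}{c_0^2},\qquad\Psi(\delta)=\max_S\big(|P_S^\perp\delta|^2+\rho^2a_{\dim S}\big).$$

Suppose that $S$, of dimension $k$, attains the maximum. Comparison with $\{0\}$ gives $|P_S\delta|\le\rho\sqrt{a_k}$. For $u_i\notin S$, comparison with $S+\mathbb Ru_i$ gives

$$|u_i\cdot P_S^\perp\delta|\ge c_0\rho\sqrt{a_{k+1}-a_k}=\rho(1+C_0\sqrt{a_k})\ge|b_i-u_i\cdot P_S\delta|.$$

Thus $(b_i-u_i\cdot\delta)(u_i\cdot P_S^\perp\delta)\le0$. For $u_i\in S$ this product is zero. So $\frac d{dt}|P_S^\perp\delta|^2\le0$ for every maximizing $S$, and $\Psi(\delta(t))$ is nonincreasing. Therefore $|\delta|^2\le\Psi(\delta)\le\Psi(0)\le\rho^2a_d$. In particular, the solution exists for all time.

**Step 2: a bound independent of the weights.** For each sign pattern of $(u_i\cdot\delta)_i$, with signs in $\{-,0,+\}$, fix one vector $\delta^*$ realizing it. For any $\delta$ with that pattern,

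$$\delta^*\cdot F\delta=\sum_iw_i|u_i\cdot\delta|\,|u_i\cdot\delta^*|.$$

There are finitely many patterns, so

$$\sum_iw_i|u_i\cdot\delta|\le C|F\delta|=C|\dot\theta|/\alpha.\tag{5}$$

**Step 3: energy.** Assume $\rho\le1$, and let $\mathcal E=J-\frac\alpha{2\beta}\delta^\top F\delta$. Since $\dot\delta=\beta W-\dot\theta$,

$$\dot{\mathcal E}=\frac{|\dot\theta|^2}\beta+\dot\theta\cdot(\nabla J-W)-\frac\alpha{2\beta}\sum_i\dot w_i(u_i\cdot\delta)^2.$$

We have $|\dot w_i|\le Cw_i|\dot\theta|$. By Step 1, (4) and (5), each of the last two terms has absolute value at most $C|\dot\theta|^2/\alpha$. Hence $\dot{\mathcal E}\ge|\dot\theta|^2/(2\beta)$ once $\rho$ is below a task-dependent constant. It follows that $J(\theta(t))\ge\mathcal E(t)\ge\mathcal E(0)=J(\theta(0))$ and $\int_0^\infty|\dot\theta|^2dt\le2\beta$.

**Step 4: stationarity.** Since $\delta$ is bounded, so is $\ddot\theta$. Square integrability then gives $\dot\theta\to0$. By (4) and (5), $\dot\delta=\beta\nabla J+o(1)$. The Hessian of $J$ is bounded, so for fixed $T$,

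$$\delta(t+T)-\delta(t)=\beta T\,\nabla J(\theta(t))+o(1)\qquad(t\to\infty).$$

The left side is bounded independently of $T$. Hence $\nabla J\to0$, which proves Theorem 1.

For Proposition 3, take $\mathcal E=J-\frac\alpha{2\beta}|\delta|^2$. By (4),

$$\dot{\mathcal E}=|\dot\theta|^2/\beta+\alpha\sum_iw_ir_i(u_i\cdot\delta)^2\ge|\dot\theta|^2/\beta.$$

This gives the bound on $J$, square integrability of $\dot\theta$, and $|\delta|^2\le2\beta/\alpha$. As in Step 4, $\dot\theta=\alpha\delta\to0$. Then (4) gives $\dot\delta=\beta\nabla J+o(1)$, and the same argument yields $\nabla J\to0$. ∎

### A.2 PROOF OF THEOREM 2

All new prompts in this subsection accept exactly the responses that begin with $1$. To give token $1$ probability $\sigma(s)$, we assign it the logit $s+\log(|\text{vocabulary}|-1)$ and assign the other tokens logit $0$. Unspecified logits are constant.

**Lemma 7 (Irrelevant tokens precondition the update).** *Take finitely many prompts of total probability $1-\varepsilon_1<1$, with parameters $\xi\in\mathbb R^n$ and weighted success rate $J$. Let $M$ be diagonalizable over $\mathbb R$, with eigenvalues in $\big(\frac{\alpha\beta}{\alpha+\beta},\beta\big)$. For every compact $\mathcal K$ and every $\varepsilon_2>0$, one can add finitely many prompts of total probability $\varepsilon_1$ so that the CBSD actor $\varepsilon_2$-follows $M\nabla J$ while it remains in $\mathcal K$.*

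*Proof.* Let $f_1,\dots,f_n$ be an eigenbasis of $M$. Write the eigenvalues as $\alpha\beta/(\alpha+\beta q_i)$ with $q_i\in(0,1)$. Choose $B>1+\max_{i,\,\xi\in\mathcal K_1}|f_i\cdot\xi|$, and let $\Lambda$ be large.

For each $i$ and each $b\in[-B,B]$, add a prompt whose first token is $1$ with constant probability $q_i$. Its second token is independently $1$ with probability $\sigma(\Lambda(f_i\cdot\xi-b))$. Give these prompts density $c=\varepsilon_1/(2nB)$ in $b$. For actor $\xi$ and carrier $\xi+\delta$, family $i$ contributes the following to the read and to the write, respectively:

$$c\Lambda^2(f_i\cdot\delta)f_i\int_{-B}^B\sigma'(\Lambda(f_i\cdot\xi-b))\,db,$$

$$cq_i\Lambda f_i\int_{-B}^B\big[\sigma(\Lambda(f_i\cdot\xi-b))-\sigma(\Lambda(f_i\cdot(\xi+\delta)-b))\big]\,db.$$

Over all of $\mathbb R$, these integrals equal $1/\Lambda$ and $-f_i\cdot\delta$. When both policies lie in $\mathcal K_1$, the omitted tails are $O(e^{-\Lambda})$. After fixing $\Lambda$, replace the integrals by sufficiently fine Riemann sums. We obtain finitely many prompts whose total contributions are $\Lambda A\delta+O(1/\Lambda)$ and $-\Lambda A_+\delta+O(1/\Lambda)$, where

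$$A=c\sum_if_if_i^\top,\qquad A_+=c\sum_iq_if_if_i^\top.$$

The matrix $H=\alpha A+\beta A_+$ is positive definite. While $\xi\in\mathcal K$ and $|\delta|\le1$, we have $\dot\delta=-\Lambda H\delta+O(1)$. Since $\delta(0)=0$, it follows that $|\delta|=O(1/\Lambda)$ for as long as $\xi\in\mathcal K$. The earlier prompts therefore contribute $O(1/\Lambda)$ to the read and $\nabla J(\xi)+O(1/\Lambda)$ to the write. Thus

$$\dot\xi=\alpha\Lambda A\delta+O(1/\Lambda),\qquad\dot\delta=-\Lambda H\delta+\beta\nabla J(\xi)+O(1/\Lambda).$$

The curve $\zeta=\xi+\alpha AH^{-1}\delta$ starts at $\xi(0)$, stays within $O(1/\Lambda)$ of $\xi$, and satisfies $\dot\zeta=\alpha\beta AH^{-1}\nabla J(\zeta)+O(1/\Lambda)$. With $X=[f_1\cdots f_n]$,

$$\alpha\beta AH^{-1}=X\operatorname{diag}\Big(\frac{\alpha\beta}{\alpha+\beta q_i}\Big)X^{-1}=M.$$

Taking $\Lambda$ large proves the lemma. ∎

Now fix $m_1<m_2$ in $\big(\frac{\alpha\beta}{\alpha+\beta},\beta\big)$. Add parameters $y\in\mathbb R^d$ with $y(0)=0$, and take $\mathcal K=\Theta\times\{|y|\le1\}$.

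**Part (i).** Put $\bar v=v-m_1(1-\varepsilon)\nabla J_0$. Finite linear combinations of functions $\sigma(\ell)$, with $\ell$ affine, approximate any smooth function and its first derivatives uniformly on compact sets (Hornik, 1991). Applying this to $y\cdot\bar v(\theta)$ gives $N=\sum_jc_j\sigma(\ell_j)$ with $|\nabla_yN-\bar v|\le\varepsilon/4$ on $\mathcal K_1$. Since $\sigma(-s)=1-\sigma(s)$ and additive constants do not matter, we may assume $c_j>0$.

For small $\gamma>0$, add prompts of probability $\gamma c_j$ whose first token is $1$ with probability $\sigma(\ell_j)$. Then $J=(1-\varepsilon)J_0+\gamma N$. Apply Lemma 7 with the remaining probability and

$$M=\begin{pmatrix}m_1I&\gamma^{-1}I\\0&m_2I\end{pmatrix},$$

which is diagonalizable because $m_1\ne m_2$. We have

$$M\nabla J=\big(m_1(1-\varepsilon)\nabla J_0+\nabla_yN+m_1\gamma\nabla_\theta N,\ \ m_2\gamma\nabla_yN\big).$$

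The first component is within $\varepsilon/4+O(\gamma)$ of $v$, and the second is $O(\gamma)$. Choose $\gamma$, and then $\varepsilon_2$, small in terms of $T$ and $\varepsilon$. Then $|y|\le1/2$ until time $\min(T,t_\Theta)$, and $\theta$ $\varepsilon$-follows $v$ until that time.

**Part (ii).** For each coordinate $y_i$, add two prompts of probability $\varepsilon/(4d)$ each, with success probabilities $\sigma(\pm Ky_i-1)$. Then

$$J=(1-\varepsilon)J_0(\theta)+\sum_iU(y_i),\qquad U(s)=\frac{\varepsilon}{4d}\big[\sigma(Ks-1)+\sigma(-Ks-1)\big].$$

The derivative $U'$ is odd, and $U'(1/K)=\frac{\varepsilon K}{4d}(\sigma'(0)-\sigma'(2))$ tends to $+\infty$ with $K$. Put $e=(1-\varepsilon)m_1m_2$ and $b=(m_1+e)(m_2+e)$, and take

$$M=\begin{pmatrix}m_1+m_2+e&-b\\1&-e\end{pmatrix}\otimes I_d.$$

The $2\times2$ factor has trace $m_1+m_2$ and determinant $m_1m_2$, so Lemma 7 applies. Its comparison curve $(\tilde\theta,\tilde y)$ satisfies, up to errors of size $\varepsilon_2$,

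$$\dot{\tilde\theta}=(m_1+m_2+e)G-bU'(\tilde y),\qquad\dot{\tilde y}=G-eU'(\tilde y).$$

Here $G=(1-\varepsilon)\nabla J_0(\tilde\theta)$ is bounded, and $U'$ acts coordinatewise. For large $K$, the derivative of $\tilde y_i$ points inward at $\pm1/K$. Hence $|\tilde y_i|\le1/K$, and the actor remains in $\mathcal K$ until $t_\Theta$.

Let $\vartheta=\tilde\theta-(b/e)\tilde y$. The terms in $U'$ cancel in its derivative, and $m_1+m_2+e-b/e=-1/(1-\varepsilon)$. Therefore $|\vartheta-\theta|$ and $|\dot\vartheta+\nabla J_0(\vartheta)|$ are both $O(1/K+\varepsilon_2)$. Take $K$ large and $\varepsilon_2$ small. ∎

### A.3 PROOF OF THEOREM 4

Differentiating the softmax in (2) bounds the $(h,a)$ coordinate of $g_R$:

$$|g_{R,h,a}(z)|\le2\,\pi(a\mid h)\big(1-\pi(a\mid h)\big)\max_{a'}|c(h,a')|.\tag{6}$$

**Case (i).** Shifting all logits at one prefix by a constant does not change $U_R$. We may thus assume that the largest logit at each prefix is $0$. Join $0$ to $z$ by the coordinatewise path $z^s=\max(z,-s)$, $s\ge0$. Every moving coordinate has probability at most $e^{-s}$, and $|z^s|=O(s)$. By (6), $|\frac d{ds}U_R(z^s)|\le\operatorname{poly}(s)e^{-s}$. There are finitely many verifiers, so $|U_R|\le C_0$ for a single constant $C_0$.

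The objective of the extension has time derivative $|\dot\xi|^2$ and varies by at most $2C_0$. The contribution of the new prompts varies by at most $2C_0\varepsilon$. Both claims follow.

**Case (ii).** Write $g=g_{R^\circ}$. Since $g\not\equiv0$, there are a point $z^\circ$ and a coordinate vector $e$ such that

$$A(r)=\int_0^re\cdot g(z^\circ+se)\,ds$$

satisfies $A'(0)\ne0$. A prompt with logits $z^\circ+\ell(\xi)e$ contributes $\nabla[A(\ell(\xi))]$ to the update, multiplied by its probability.

**Lemma 8 (Exact steering with nonlinear logits).** *For every smooth field $\bar v$ on $\Theta_1$, there are smooth logit maps $Z_0,\dots,Z_{2d}$ on $\Theta_1$ with $\sum_j(DZ_j)^\top g(Z_j)=\bar v$.*

*Proof.* Since $g$ is not a gradient, its Jacobian is asymmetric at some point. On a suitable coordinate plane centered there, $g\cdot dz=g_1\,ds+g_2\,dt$ with $\partial_tg_1\ne\partial_sg_2$ at the origin. Define

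$$S(s,t)=\int_0^sg_1(r,0)\,dr+\int_0^tg_2(s,r)\,dr,\qquad Y(s,t)=\int_0^t(\partial_tg_1-\partial_sg_2)(s,r)\,dr.$$

Then $g\cdot dz=dS+Y\,ds$ on this plane, and $(s,Y)$ are coordinates near the origin. For large $\lambda$ and $i=1,\dots,d$, define $Z_{2i-1}$ and $Z_{2i}$ by giving them the $(s,Y)$ coordinates

$$\lambda^{-1/2}\big(\cos\lambda\theta_i,\,-\bar v_i(\theta)\sin\lambda\theta_i\big)\quad\text{and}\quad\lambda^{-1/2}\big(\sin\lambda\theta_i,\ \bar v_i(\theta)\cos\lambda\theta_i\big).$$

Their two terms $Y\,ds$ sum to $\bar v_i\,d\theta_i$. These $2d$ maps therefore contribute $\bar v+\nabla H$, where $H=\sum_{j\ge1}S(Z_j)=O(\lambda^{-1/2})$. The function $A$ is invertible near $0$. For large $\lambda$ we may thus set $Z_0=z^\circ+A^{-1}(-H)e$, which contributes $-\nabla H$. ∎

**Step 1: affine logits on a constraint surface.** Let $G_0$ be the update field of the original task, and let $\mu=\varepsilon/(4d+2)$. Apply Lemma 8 to $(v-(1-\varepsilon)G_0)/\mu$. Replace each $Z_j$ by a polynomial map close enough in $C^1(\Theta_1)$ that

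$$\tilde v=(1-\varepsilon)G_0+\mu\sum_j(DZ_j)^\top g(Z_j)$$

is within $\varepsilon/4$ of $v$ on $\Theta_1$.

Products can be computed from squares, since $4ab=(a+b)^2-(a-b)^2$. Hence there are polynomials $Y_1,\dots,Y_N$ and affine maps $m_k$ and $\hat Z_j$ with

$$Y_k=m_k(\theta,Y_1,\dots,Y_{k-1})^2,\qquad Z_j=\hat Z_j(\theta,Y).$$

Add parameters $y\in\mathbb R^N$. For a small $\gamma>0$, add $2d+1$ prompts of probability $\mu$ each, with affine logits $\hat Z_j(\theta,y/\gamma)$. Let $E(\xi)$ be the update due to these prompts and the original ones. From now on $m_k$ is evaluated at $(\theta,y/\gamma)$. Put

$$\Gamma(\theta)=(\theta,\gamma Y(\theta)),\qquad\chi_k(\xi)=y_k/\gamma-m_k^2.$$

The image of $\Gamma$ is the surface $\{\chi=0\}$. The map $\xi\mapsto(\theta,\chi)$ is triangular and is a diffeomorphism. In particular, $D\chi$ has full row rank, and $\mathcal N=\{\theta\in\Theta_1,\ \max_k|\chi_k|\le1\}$ is compact.

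The chain rule gives $D\Gamma^\top E(\Gamma)=\tilde v$, while $D\Gamma^\top D\Gamma=I+O(\gamma^2)$. Fix $\gamma$ so small that

$$\big|(D\Gamma^\top D\Gamma)^{-1}D\Gamma^\top E(\Gamma)-v\big|\le\varepsilon/2\quad\text{on }\Theta_1.\tag{7}$$

It remains to keep $\xi$ near the surface, using prompts of small total probability.

**Step 2: a restoring profile.** By (6) and polynomial growth, $A$ approaches finite limits exponentially fast at $\pm\infty$. Since $A$ is nonconstant, we can choose $b$ such that

$$u_0(s)=A(b+s)+A(b-s)-A(+\infty)-A(-\infty)$$

is nonzero at $s=0$. This function decays exponentially. Convolve it with a narrow, smooth, compactly supported probability density. The result is a function $u\not\equiv0$ that decays exponentially together with all its derivatives. For any affine $\ell$, the field $\nabla[u(\ell(\xi))]$ is then the update of a mixture of affine-logit prompts of total weight $2$.

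Let $\Phi(s)=\int_{\mathbb R}u(s+r^2)\,dr=\int_0^\infty u(s+x)x^{-1/2}dx$. This function is smooth, and both $\Phi$ and $\Phi'$ tend to zero at $\pm\infty$. It is not identically zero, because polar coordinates show that $\int_{\mathbb R}\Phi(s+r^2)\,dr$ is a nonzero multiple of $\int_s^\infty u$. Thus $\Phi'$ takes both signs.

To the right of a positive value, $\Phi'$ must fall toward zero. The mean value theorem therefore gives $s_1$ with $\Phi'(s_1)>0$ and $\Phi''(s_1)<0$. Similarly, to the left of a negative value there is $s_2$ with $\Phi'(s_2)<0$ and $\Phi''(s_2)<0$. For suitable $c_1,c_2>0$, the function

$$\Omega(s)=\sum_{i=1}^2c_i\big(\Phi(s_i+s)-\Phi(s_i)\big)$$

satisfies $\Omega(0)=\Omega'(0)=0$ and $\Omega''(0)<0$. Fix $s_0>0$ such that $s\,\Omega'(s)<0$ whenever $0<|s|\le s_0$.

**Step 3: constraints of vanishing probability.** For each $r\in\mathbb R$, the function

$$\ell_{k,r}=\chi_k+(r-m_k)^2=y_k/\gamma-2rm_k+r^2$$

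is affine in $\xi$. Choose $B>1+\max_{k,\,\mathcal N}|m_k|$. Let $K$ be a constant, to be fixed in Step 4, and let $\Lambda$ be large. Using the mixtures of Step 2, add prompts whose update is the gradient of

$$K\Lambda^{-1/2}\sum_{k,i}c_i\int_{-B}^Bu(s_i+\Lambda\ell_{k,r})\,dr.$$

Their total probability is $O(K\Lambda^{-1/2})$. If the integrals were taken over $\mathbb R$, this expression would equal $K\Lambda^{-1}\sum_k\Omega(\Lambda\chi_k)$ plus a constant.

On the set $\mathcal B=\{\theta\in\Theta_1,\ \max_k|\Lambda\chi_k|\le s_0\}$, the omitted tails have $|r-m_k|\ge1$. Their gradients are therefore exponentially small in $\Lambda$. After fixing $\Lambda$, replace the mixtures by sufficiently fine finite ones of the same total probability. Then on $\mathcal B$,

$$\dot\xi=E(\xi)+K\,D\chi^\top n+O(1/\Lambda),\qquad n_k=\Omega'(\Lambda\chi_k).\tag{8}$$

For large $\Lambda$ these prompts have total probability below $\varepsilon/2$. We assign the unused probability to a prompt with constant logits.

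**Step 4: confinement.** Start at $\xi(0)=\Gamma(\theta(0))$. Let $\mathcal W=\sum_k\Omega(\Lambda\chi_k)$, which is initially zero, and let $\kappa=\frac12\min\{-\Omega(s_0),-\Omega(-s_0)\}>0$.

On the compact set $\{s\in[-s_0,s_0]^N:\sum_k\Omega(s_k)=-\kappa\}$, the vector $(\Omega'(s_k))_k$ never vanishes. Since $D\chi$ has full row rank on $\mathcal N$, there is $n_0>0$, independent of $K$ and $\Lambda$, such that $|D\chi^\top n|\ge n_0$ on $\mathcal B\cap\{\mathcal W=-\kappa\}$.

Fix $K>(1+\max_{\mathcal N}|E|)/n_0$. For large $\Lambda$, equation (8) gives on that level set

$$\dot{\mathcal W}=\Lambda\,(D\chi^\top n)\cdot\dot\xi\ge\Lambda|D\chi^\top n|\big(Kn_0-\max_{\mathcal N}|E|-1\big)>0.$$

Reaching $|\Lambda\chi_k|=s_0$ would require $\mathcal W\le-2\kappa$. Hence $\xi(t)$ stays in $\mathcal B$ for $t<t_\Theta$, and so it is within $O(1/\Lambda)$ of $\Gamma(\theta(t))$.

**Step 5: motion along the surface.** Let $P(\xi)$ be the $\theta$-coordinate of the point of the surface nearest to $\xi$. This map is smooth near $\Gamma(\Theta)$. On the surface, $DP=(D\Gamma^\top D\Gamma)^{-1}D\Gamma^\top$, and therefore $DP\,D\chi^\top=0$. Along the trajectory, $DP\,D\chi^\top=O(1/\Lambda)$.

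Set $\vartheta=P(\xi)$. Then $\vartheta(0)=\theta(0)$ and $|\vartheta-\theta|=O(1/\Lambda)$. By (7) and (8),

$$|\dot\vartheta-v(\vartheta)|\le\varepsilon/2+O(1/\Lambda)\quad\text{on }[0,t_\Theta).$$

Taking $\Lambda$ large completes the proof. ∎

### A.4 PROOF OF PROPOSITION 5

**Part (i).** Vary only the logit of token $1$ at the empty prefix and at the prefix $1$. Let $s_1,s_2$ be the corresponding probabilities, so that $p=s_1s_2$. On this plane,

$$g\cdot dz=\log(1+k/s_1)\,ds_1+s_1\log\big(1+k/(s_1s_2)\big)\,ds_2.$$

The first coefficient does not depend on $s_2$. The $s_1$-derivative of the second is $\log(1+x)-x/(1+x)>0$, where $x=k/p$. The mixed partial derivatives differ, so no potential exists.

**Part (ii).** A rule of the stated form has update $w(p)\nabla p$, which is a gradient. Conversely, let $U$ be a potential, viewed as a function of the conditional distributions. Let $\partial_{h,e}$ differentiate $\pi(\cdot\mid h)$ in a direction $e$ whose entries sum to zero. Write $f(h)=c(h,\cdot)$ and $Q(h)=Q(h,\cdot)$. Then

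$$\partial_{h,e}U=\nu(h)\,e\cdot f(h),\qquad\partial_{h,e}\,p=\nu(h)\,e\cdot Q(h).$$

Fix a reference policy on the subtree of a length-two prefix $h^*$, and a direction $e^*$ with $e^*\cdot Q(h^*)=1$. The same reference can be placed at any length-two prefix. By choosing the probabilities and values of its siblings, we can give its parent any value in $(0,1)$.

First let $h$ be nonempty, and place $h^*$ so that the two prefixes have different first tokens. Every policy on the subtree of $h$ is then compatible with every $p\in(0,1)$. The two prefixes affect each other's credit only through $p$. Equality of mixed partial derivatives gives

$$e\cdot\partial_pf(h)=w_1(p)\,e\cdot Q(h),\qquad w_1(p)=e^*\cdot\partial_pf(h^*).$$

Subtract the conservative local rule $w(p)Q$, where $w'=w_1$. For the remaining rule, $e\cdot f(h)$ does not depend on $p$ at any nonempty prefix. At the empty prefix $\emptyset$, substitute $p=\pi(\cdot\mid\emptyset)\cdot Q(\emptyset)$ to eliminate $p$.

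Now let $h$ be nonempty with first token $a$. Equating $\partial_{\emptyset,e}\partial_{h,e'}U$ and $\partial_{h,e'}\partial_{\emptyset,e}U$, and cancelling $\nu(h)/\pi(a\mid\emptyset)$, gives

$$e_a\,\big(e'\cdot f(h)\big)=\big(e\cdot\partial_{Q_a}f(\emptyset)\big)\,\big(e'\cdot Q(h)\big).\tag{9}$$

Take $h=h^*$, placed below $a$, and $e'=e^*$. This is compatible with all values of $\pi(\cdot\mid\emptyset)$ and $Q(\emptyset)$. Hence $e\cdot\partial_{Q_a}f(\emptyset)=k_0e_a$ everywhere, where $k_0=e^*\cdot f(h^*)$ is a constant.

Substituting into (9) gives $e'\cdot f(h)=k_0\,e'\cdot Q(h)$ at every nonempty prefix. At the empty prefix, $e\cdot(f-k_0Q)$ does not depend on $Q$ and vanishes when $Q$ is constant, so it is zero. The original credit is therefore $(w(p)+k_0)Q(h,a)$ plus a term independent of $a$. ∎

### A.5 PROOF OF COROLLARY 6

We may assume $\varepsilon<1$. Put $\epsilon=\varepsilon/4$. Take $d=1$ and two prompts, with probabilities $1-\epsilon$ and $\epsilon$, such that

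$$J_0(\theta)=(1-\epsilon)\,\sigma(\theta)+\epsilon\,\sigma(-\theta-2r).$$

For large $r$ we have $\sigma(1-r)\le\epsilon$, $J_0'>0$ on $[-r,r]$, and $J_0'(-2r)<0$. Let $\theta(0)=r$ and $\Theta=[-3r,3r]$.

Apply Theorem 2(ii), or Theorem 4(ii) with $v=-J_0'$. Use a tolerance smaller than both $\epsilon$ and the minimum of $|J_0'|$ on $[-r,r]\cup\{-2r\}$. The comparison curve reaches $-r$ in finite time and then stays in $[-2r,-r]$. In particular, $t_\Theta=\infty$. The overall success rate is initially at least $(1-\epsilon)^3>1-\varepsilon$, and is eventually at most $3\epsilon<\varepsilon$.

Multiplying all features by a common constant, and dividing the initial parameters by it, only rescales time. We may therefore give every feature norm at most one. Ordinary policy gradient never decreases the overall success rate, which gives the last claim. ∎
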